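# The Exact Regret of Online Clustering of Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering of dueling bandits, $u$ users belong to $m$ unknown clusters and reveal their $d$-dimensional preferences only through pairwise comparisons. The model was introduced with a regret bound of the form $u\log T+d\sqrt{mT}$ and no lower bound. We determine its optimal regret, including the leading constants, for smooth item distributions. For any growing population with $u=o(T)$, the optimum is

$$(1+o(1))\Big[u\,\mathcal L+\sum_{j=1}^m\Gamma(\theta^j)(p_jT)^{1/3}\Big],$$

where $\theta^j$ and $p_j$ are the preference vector and population share of cluster $j$. The price $\mathcal L$ of identifying a user's cluster is finite and independent of the horizon. The price $\Gamma$ of learning a preference vector is the value of a convex control problem, which for rotation-invariant items is Kepler's problem of radial free fall. One algorithm attains this expression without knowing $m$ or the cluster gap, and no algorithm improves on it outside a null set of instances. For Gaussian items we also determine the finite-time minimax regret, up to logarithmic factors, jointly in $u,m,d,T$ and the gap.

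## 1 Introduction

A recommender system serves many users, and it learns faster if it shares data among users with the same tastes. Online clustering of bandits (Gentile et al., 2014) formalizes this idea. The learner must discover a hidden partition of the users while it minimizes regret.

In many applications users give comparisons instead of ratings. Wang et al. (2025) introduced *clustering of dueling bandits* for this situation. For their linear algorithm COLDB they state the regret bound

$$O\Big(u\Big(\frac{d}{\kappa_\mu^2\tilde\lambda_x\gamma^2}+\frac1{\tilde\lambda_x^2}\Big)\log T+\frac{d\sqrt{mT}}{\kappa_\mu}\Big).\tag{1}$$

Here $\gamma$ is the gap between clusters, $\kappa_\mu$ bounds the slope of the link from below, and $\tilde\lambda_x$ measures the diversity of the random items. The first term pays for finding the clusters and the second for learning their preferences. We ask what each of these tasks really costs.

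Comparisons change this question. With ratings, diverse items make even a greedy recommendation informative. With comparisons, the only action without regret is to show the best item twice, which reveals nothing. Information is cheap only when the two best items are nearly tied. Such rounds are scarce, so the cost of information is quadratic in the rate at which it is collected.

We first propose *Near-Tie Dueling* (NTD, Sec. 3.1), which buys information at the optimal rate. Theorem 4.1 shows that its regret is optimal up to a factor $1+o(1)$, whichever task dominates. The clustering term has no factor $\log T$, and for two nearby clusters it is an explicit multiple of $u/\gamma$. The learning term has order $m^{2/3}T^{1/3}$ and does not involve $\kappa_\mu$.

We then propose *Projected Near-Tie Dueling* (PNTD, Sec. 3.2) for the regime in which the dimension, the number of clusters and the gap vary with the horizon. For Gaussian items, Theorem 4.3 shows that it attains the minimax regret

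$$\tilde\Theta\Big(\min\Big\{T,\ (md)^{2/3}T^{1/3}+\min\{u/\gamma,\ u^{2/3}T^{1/3}\}\Big\}\Big).$$

## 2 Problem Setting

We write $|x|$ for the Euclidean norm and $\preceq$ for the semidefinite order. Throughout, $d,K,m\ge2$.

**Clustering Structure.** The users $[u]$ are partitioned into unknown clusters $C_1,\dots,C_m$. A user $i\in C_j$ has *label* $j$ and preference vector $\theta_i=\theta^j\in\mathbb R^d$. Let $\Theta=(\theta^1,\dots,\theta^m)$.

**Modeling Preference Feedback.** In round $t$, a uniformly random user $i_t$ arrives with a list $\mathcal X_t$ of $K$ items drawn from a distribution $\rho$. All these draws are independent. The learner chooses $x_{t,1},x_{t,2}\in\mathcal X_t$, possibly equal, and observes $y_t\in\{0,1\}$ with

$$\mathbb P(y_t=1)=\mu(\langle\theta_{i_t},w_t\rangle),\qquad w_t=x_{t,1}-x_{t,2},\qquad \mu(s)=1/(1+e^{-s}).$$

As in Wang et al. (2025), the regret is

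$$R_T=\mathbb E\sum_{t=1}^Tr_t,\qquad r_t=2\max_{x\in\mathcal X_t}\langle\theta_{i_t},x\rangle-\langle\theta_{i_t},x_{t,1}+x_{t,2}\rangle .$$

The learner knows $T$ and $\rho$.

A *random duel* shows the first two items of the list. When the items are ranked by a vector $\theta'$, we write $z$ for the best item minus the second best, and $g=\langle\theta',z\rangle$ for their gap. The *tie rule* $(\theta',h)$ shows the two best items if $g\le h(z)$. Otherwise it shows the best item twice.

### 2.1 Smooth Items

**Assumption 2.1 (Item smoothness).** The distribution $\rho$ is supported in the unit ball. For each $\theta\ne0$ it decomposes as $\rho=\int\rho_{\theta,s}\,ds$, where $\rho_{\theta,s}$ is a finite measure on $\{x:|x|\le1,\ \langle\theta,x\rangle=s\}$ that is weakly continuous in $(\theta,s)$.

Let $F_\theta$ be the distribution function of $\langle\theta,x\rangle$. For $g\ge0$, define a measure $\nu_{\theta,g}$ by

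$$\int\varphi\,d\nu_{\theta,g}=\binom K2\int F_\theta(s)^{K-2}\iint\varphi(x-x')\,\rho_{\theta,s+g}(dx)\,\rho_{\theta,s}(dx')\,ds .$$

The *tie measure* $\nu_\theta=\nu_{\theta,0}$ lives on $\theta^\perp$ and is symmetric under $z\mapsto-z$.

**Assumption 2.2 (Item diversity).** No $\nu_\theta$ is carried by a union of two proper subspaces of $\theta^\perp$. The support of the difference of two independent items has nonempty interior.

**Assumption 2.3 (Population).** The vectors $\theta^j$ are pairwise linearly independent and have norm at most a known $S$. The shares $p_j>0$ sum to one. All of $\rho,K,\Theta,p$ are fixed as $T\to\infty$, while $u\to\infty$ and $u=o(T)$.

We call a partition *admissible* if $\big||C_j|/u-p_j\big|\le u^{-1/4}$ for all $j$.

**Remark 1.** Assumptions 2.1 and 2.2 hold for every continuous density on $\mathbb R^d$ supported in the ball, for the uniform distribution on the ball, and for the uniform distribution on the sphere when $d\ge4$. They imply the item regularity assumption of Wang et al. (2025).

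**The price of a label.** Let $G=\sum_jp_j\delta_{\theta^j}$. Let $\mathcal L_k(G)$ be the least expected regret over $k$ rounds with one user whose vector is drawn from $G$, when $G$ is known. Backward induction gives an optimal policy. Define

$$\mathcal L(G)=\lim_{k\to\infty}\mathcal L_k(G).$$

**The price of a preference vector.** Fix $\theta\ne0$, write $\nu=\nu_\theta$, and put

$$H=\int zz^\top d\nu,\qquad \mathcal M(\Lambda)=\int(z^\top\Lambda z)\,zz^\top d\nu,\qquad Q(\Lambda)=\int(z^\top\Lambda z)^2d\nu .$$

Matrices on $\theta^\perp$ are inverted on that space and extended by zero to $\mathbb R^d$. For $n,a>0$, minimize over thresholds $h_s(z)\ge0$:

$$V_\theta(n,a)=\inf_h\int_0^n\Big[\operatorname{tr}(HJ_s^{-1})+\int h_s^2\,d\nu\Big]ds,\qquad J_s=aI+\frac12\int_0^s\!\!\int h_r(z)\,zz^\top d\nu\,dr.\tag{2}$$

The matrix $J_s$ represents the Fisher information collected by the tie rules $h_r$. The first cost comes from ranking items incorrectly, and the second from showing the runner-up. Define

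$$\Gamma(\theta)=\lim_{a\downarrow0}V_\theta(1,a).$$

Lemma A.2 shows that the optimal threshold is $h_s(z)=z^\top\Lambda_sz$, where

$$J_s=aI+\frac12\int_0^s\mathcal M(\Lambda_r)\,dr,\qquad \Lambda_s=\frac14\int_s^nJ_r^{-1}HJ_r^{-1}\,dr.\tag{3}$$

### 2.2 Gaussian Items

For finite-time results we take $\rho=N(0,I_d)$ and unit preference vectors, so that utilities have variance one in every dimension. Assumptions 2.1–2.3 are not used here. For $m\le u$ and $\gamma\in[0,1/2]$, let $\mathcal W$ be the set of $u\times d$ matrices with unit rows and at most $m$ distinct rows, any two of which are at distance at least $\gamma$. An instance is a matrix in $\mathcal W$ with rows $\theta_i$. The case $\gamma=0$ imposes no separation.

## 3 Algorithms

### 3.1 Near-Tie Dueling (NTD)

NTD first estimates the population. It then labels each user separately, and passes all later visits of a labeled user to a filter shared by that user's cluster.

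**Estimating the Population.** Play $n_0=\lceil T^{1/4}\rceil$ random duels. For a probability measure $G'$, let $f_{G'}(w)=\int\mu(\langle\theta,w\rangle)\,dG'(\theta)$. Among those $G'$ with $k\le\log T$ atoms, all of norm at most $S$, let $\hat G=\sum_j\hat p_j\delta_{\hat\theta^j}$ minimize

$$\frac1{n_0}\sum_{t\le n_0}(y_t-f_{G'}(w_t))^2+k\,n_0^{-1/4}.$$

**Cluster Inference for Each User.** Put $n_1=\lceil\log^4T\rceil$, $n_2=\lceil\log^3T\rceil$ and $b=\log^{-7/4}T$.

1. On the user's next $n_1$ visits, follow an optimal policy for $\mathcal L_{n_1}(\hat G)$. Let $j$ be the most probable label under the resulting posterior.
2. On the next $n_2$ visits, use the tie rule $(\hat\theta^j,b)$. Assign label $j$ if $\hat\theta^j$ has strictly the largest likelihood on these visits among the atoms of $\hat G$.
3. Otherwise play $n_2$ random duels with the user, and assign the label with the largest likelihood on those duels.

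**Arm Recommendation Based on Cluster Statistics.** For cluster $j$, solve (2) at $\hat\theta^j$ with $n=\lceil(\hat p_j+1/\log T)T\rceil$ and $a=\log^6T$. Let $P$ project onto $(\hat\theta^j)^\perp$. Put $\bar\Lambda_t=\int_t^{t+1}\Lambda_s\,ds$ and $\vartheta_0=\hat\theta^j$.

Number the visits of users already assigned to $j$ by $t=0,1,\dots$. At visit $t<n$, use the tie rule $(\vartheta_t,\,z\mapsto z^\top\bar\Lambda_tz)$. With $D_t=\mathbf 1\{g\le z^\top\bar\Lambda_tz\}$, update

$$\vartheta_{t+1}=\vartheta_t+J_{t+1}^{-1}U_t,\qquad U_t=D_t\,(y_t-\mu(g))\,Pz.\tag{4}$$

Any visits after the first $n$ may be served arbitrarily.

### 3.2 Projected Near-Tie Dueling (PNTD)

PNTD knows $\mathcal W$. It keeps a unit vector $v_i$ for each user, initially arbitrary. Let $L=\lceil C_0\log(uT)\rceil$ for a large absolute constant $C_0$. Epoch $k\ge1$ has length $t_k=8000\cdot2^{k-1}(md+u)L$ and uses

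$$h_k=\Big(\frac{mdL}{t_k}\Big)^{1/3}+\min\Big\{\Big(\frac{uL}{t_k}\Big)^{1/3},\frac{uL}{\gamma^2t_k}\Big\},\qquad q_k=\Big\lfloor\frac{t_kh_k}{32u}\Big\rfloor .$$

Let $c_*=1/\mathbb E\operatorname{sech}^2(\xi/\sqrt2)$ for a standard normal $\xi$.

**Testing User Estimates.** Play random duels on each user's first $L$ visits in the epoch. *Flag* user $i$ if the average of $c_*(2y-1)\langle v_i,w\rangle$ over these duels is below $1-1/300$.

**Updating User Estimates.** A flagged user receives random duels for the rest of the epoch. Let $Y_i$ be the average of $c_*(2y-1)w$ over the first $q_k$ of them.

An unflagged user receives the tie rule $(v_i,h_k)$ until $q_k$ duels of distinct items have occurred. Afterwards the user is shown the $v_i$-best item twice. Let $Y_i$ be $v_i$ plus the average of $(2y-1)(z-gv_i)$ over those $q_k$ duels.

**Sharing Statistics.** At the end of the epoch, replace the matrix with rows $v_i$ by a point of $\mathcal W$ nearest in Frobenius norm to the matrix with rows $Y_i$. If a user has too few duels, take $Y_i=v_i$.

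## 4 Theoretical Analysis

### 4.1 Near-Tie Dueling (NTD)

Let $R_T(\Theta)$ be the largest regret of an algorithm over the admissible partitions.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, the numbers $\mathcal L(G)$ and $\Gamma(\theta^j)$ are finite and positive. Put*

$$R_T^\star(\Theta)=u\,\mathcal L(G)+\sum_{j=1}^m\Gamma(\theta^j)\,(p_jT)^{1/3}.$$

*(a) For every $\Theta$ and $p$, NTD satisfies $\limsup_{T}R_T(\Theta)/R_T^\star(\Theta)\le1$.*

*(b) Every algorithm, even one that knows $m$ and $p$, satisfies $\limsup_{T}R_T(\Theta)/R_T^\star(\Theta)\ge1$ for Lebesgue-almost every $\Theta$.*

Appendix B contains the proof. An exceptional set in (b) is unavoidable, since an algorithm can be built around one value of $\Theta$. Both prices have closed forms in natural cases, which we derive in Appendix C.

**Proposition 4.2.** *(a) If $\rho$ is invariant under all orthogonal maps and $\eta_k=\int|z|^kd\nu_\theta$, then*

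$$\Gamma(\theta)=3\,\big(\pi(d-1)\eta_2\big)^{2/3}\eta_4^{-1/3}.$$

*(b) Let $v$ be a unit vector not parallel to $\theta$, and let $\beta_k=\int\langle v,z\rangle^kd\nu_\theta$. As $\gamma\downarrow0$,*

$$\mathcal L(p_1\delta_\theta+p_2\delta_{\theta+\gamma v})=(1+o(1))\,\frac{32}{\gamma}\sqrt{\frac{p_1p_2\,\beta_2}{\beta_4}} .$$

The two terms of $R_T^\star$ exchange dominance at $u\asymp T^{1/3}$. Below this threshold the unknown partition costs nothing to first order, because the lower bound for the second term also holds when the partition is revealed. Above it, the unknown preference vectors cost nothing to first order.

For equal clusters, the second term is smaller by a factor $(u/m)^{2/3}$ than $\sum_i\Gamma(\theta_i)(T/u)^{1/3}$, the corresponding expression when each user is learned alone. Also $\Gamma(c\theta)=c^{-1/3}\Gamma(\theta)$ for $c>0$. Stronger preferences therefore lower this term, whereas $1/\kappa_\mu$ in (1) grows exponentially with $c$.

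**Remark 2.** The proof of Lemma B.2 in Wang et al. (2025) asserts that the smallest eigenvalue of each user's design matrix grows linearly. Under Assumption 2.1 this is incompatible with sublinear regret. Indeed, showing distinct items costs at least the true gap $g$. Lemma A.1(a) then gives $\mathbb P(w_t\ne0)\le Cb+\mathbb Er_t/b$ for every $b>0$, and hence

$$\mathbb E\sum_{t\le T}|w_t|^2\le C\sqrt{TR_T}.$$

Our proofs do not use that lemma or the bound (1).

### 4.2 Projected Near-Tie Dueling (PNTD)

**Theorem 4.3.** *In the setting of Sec. 2.2, put*

$$\mathfrak R=\min\Big\{T,\ (md)^{2/3}T^{1/3}+\min\{u/\gamma,\ u^{2/3}T^{1/3}\}\Big\}.$$

*(a) PNTD has regret $\tilde O(\mathfrak R)$ on every instance in $\mathcal W$.*

*(b) Suppose that the unit sphere contains $m$ points at mutual distance at least one. Then every algorithm has regret $\tilde\Omega(\mathfrak R)$ on some instance in $\mathcal W$.*

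*(c) A polynomial-time variant of PNTD has regret $\tilde O\big((m(u+d))^{2/3}T^{1/3}\big)$ without any separation.*

*The notation hides only absolute constants and powers of $\log(uKT)$.*

Appendix D contains the proof. The condition in (b) allows $m$ to be exponentially large in $d$. The per-user term is free of the dimension and grows at most as $1/\gamma$. Collaboration also helps when the clusters are too close to be recovered: at $\gamma=0$ the rate is $(md+u)^{2/3}T^{1/3}$, against $(ud)^{2/3}T^{1/3}$ for unrelated users.

## 5 Related Work

### 5.1 Clustering of Bandits

Gentile et al. (2014) introduced graph-based clustering with numerical rewards, and Li et al. (2025) weakened its assumptions by adding explicit exploration. Latent bandits (Maillard and Mannor, 2014; Pal et al., 2023) treat hidden user types on a fixed set of arms. Wu et al. (2015) cluster users from comparisons collected offline.

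Our model is that of Wang et al. (2025). Puech et al. (2026) give a benchmark and a method that learns a mixture prior from the comparisons of earlier users. Their method and our labeling stage both follow the empirical Bayes principle of Robbins (1956). We know of no earlier exact regret constant for clustering of dueling bandits, and of no earlier result with the joint rate of Theorem 4.3.

### 5.2 Dueling Bandits and Sequential Experimentation

For worst-case contexts, the optimal dueling regret grows as $\sqrt T$ (Saha, 2021; Bengs et al., 2022; Saha and Krishnamurthy, 2022). Ben Yahmed et al. (2026) remove the link curvature from the leading term for general reward classes. Sekhari et al. (2023) obtain faster rates under a uniform gap, which smooth items do not have. With numerical rewards, a margin condition permits logarithmic regret (Goldenshluger and Zeevi, 2013).

Querying near a decision boundary is a standard idea in active learning (Balcan et al., 2007), and the balance behind the exponent $1/3$ is familiar from selective sampling (Dekel et al., 2012). Our contribution is the exact two-term law and the joint minimax rate. Moscarini and Smith (2001) study experimentation with a convex cost of information, the structure behind Proposition 4.2(b).

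We borrow several techniques. The lower bounds use the van Trees argument (Gill and Levit, 1995), as Goldenshluger and Zeevi do, together with Assouad's method (Tsybakov, 2009). The almost-everywhere formulation follows Le Cam (1953). The linear independence in Lemma B.1 goes back to Sussmann (1992) and Fukumizu (1996). Iterated projection onto a union of subspaces appears in Blumensath (2011).

## 6 Conclusion

For smooth items, the optimal regret of clustering dueling bandits is a constant price per user plus a cube-root price per cluster. We identified both constants and found the finite-time minimax rate for Gaussian items. Our results concern linear rewards and a known item distribution. NTD uses mixture fitting and dynamic programming, and PNTD uses a constrained clustering step, so we claim computational efficiency only in Theorem 4.3(c).

## A Auxiliary Lemmas

In Appendices A–C, the positive constants $c,C$ may depend on the fixed instance and may change from line to line. They can be chosen uniformly for nearby preference vectors.

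When the items are ranked by $\theta'$, let $g'$ be the gap between the first and third items, with $g'=\infty$ if $K=2$. Let $\ell(\theta,\theta')$ be the expected regret under $\theta$ of showing the $\theta'$-best item twice.

**Lemma A.1 (Near ties).** *Let $\theta,\theta'\to\theta_0\ne0$, and rank the items by $\theta'$. Evaluate $\nu,H,Q$ at $\theta_0$, or at any point tending to it.*

*(a) For all $b>0$, $\mathbb P(g\le b)\le Cb$ and $\mathbb P(g'\le b)\le Cb^2$.*

*(b) As $b\downarrow0$, uniformly over functions $\psi$ and $q\ge0$ with common bounds and Lipschitz constants on bounded sets,*

$$\mathbb E\big[\psi(z,g/b)\mathbf 1\{g\le bq(z)\}\big]=2b\int\!\!\int_0^{q(z)}\psi(z,r)\,dr\,\nu(dz)+o(b).$$

*(c) With $e=\theta-\theta'$, we have $\ell(\theta,\theta')=e^\top He+o(|e|^2)$.*

*(d) Let $\Lambda\succeq0$ tend to zero. For any rule for choosing a pair, its difference $w$ and its regret $r'$ under $\theta'$ satisfy*

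$$\mathbb E[w^\top\Lambda w-r']\le Q(\Lambda)+o(\|\Lambda\|^2).$$

*The error term does not depend on the rule, and the tie rule $(\theta',z^\top\Lambda z)$ attains the right side up to $o(\|\Lambda\|^2)$.*

*Proof.* (a) The density of $\langle\theta',x\rangle$ is the mass of $\rho_{\theta',s}$, which is bounded for $\theta'$ near $\theta_0$. Take a union bound over pairs and over triples of items.

(b) Summing over the ordered choices of the two best items gives

$$\mathbb E\varphi(z,g)=2\int_0^\infty\!\!\int\varphi(z,g)\,\nu_{\theta',g}(dz)\,dg .$$

Substitute $g=br$. For $r$ in a bounded interval, $\nu_{\theta',br}(dz)\,dr$ converges weakly to $\nu_{\theta_0}(dz)\,dr$, and so does $\nu(dz)\,dr$. These measures have a common compact support, so the convergence is uniform on bounded Lipschitz classes.

Replace the indicator by a Lipschitz ramp of width $\delta$. The error is dominated by a bounded Lipschitz function supported in $|r-q(z)|\le2\delta$, whose limiting integral is $O(\delta)$ uniformly in $q$. Let $\delta\downarrow0$.

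(c) If $g'>2|e|$, the $\theta$-best item is one of the top two, and the regret is $2(-\langle e,z\rangle-g)_+$. The other case contributes $O(|e|^3)$ by (a). Apply (b) with $b=|e|$, $q(z)=(-\langle e,z\rangle)_+/b$ and $\psi=q(z)-r$. The main term is $2\int(-\langle e,z\rangle)_+^2d\nu$, which equals $e^\top He$ by symmetry.

(d) A pair containing an item of rank three or lower has $r'\ge g'$. Therefore

$$w^\top\Lambda w-r'\le(z^\top\Lambda z-g)_++4\|\Lambda\|\,\mathbf 1\{g'\le4\|\Lambda\|\}.$$

The tie rule attains the first term, whose mean is $Q(\Lambda)+o(\|\Lambda\|^2)$ by (b). The second has mean $O(\|\Lambda\|^3)$. ∎

We also use the following identity. Suppose that $\theta$ is random and has posterior mean $\bar\theta$ before a round. Given the past, the fresh items and the chosen pair are independent of $\theta$. Writing $\bar r$ for the regret of that pair under $\bar\theta$, linearity gives

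$$\mathbb Er=\mathbb E\,\ell(\theta,\bar\theta)+\mathbb E\bar r.\tag{5}$$

**Lemma A.2 (The control problem).**

*(a) Problem (2) has a unique minimizer. It has the form $h_s(z)=z^\top\Lambda_sz$, and (3) holds.*

*(b) We have $V_\theta(n,a)=n^{1/3}V_\theta(1,an^{-2/3})\le n^{1/3}\Gamma(\theta)$. The function $\Gamma$ is finite, positive, continuous and homogeneous of degree $-1/3$.*

*(c) Put $N_s=a+\int_0^s\operatorname{tr}\Lambda_r\,dr$. With constants independent of $n$ and $a$,*

$$cN_sI\preceq J_s\preceq CN_sI,\qquad \operatorname{tr}\Lambda_s\le CN_s^{-1/2}.$$

*Proof.* By Assumption 2.2, $\int\langle v,z\rangle^2\langle v',z\rangle^2d\nu>0$ for all unit $v,v'\perp\theta$. Compactness and the spectral theorem give, on $\theta^\perp$,

$$cI\preceq H\preceq CI,\qquad c\operatorname{tr}(\Lambda)I\preceq\mathcal M(\Lambda)\preceq C\operatorname{tr}(\Lambda)I\quad(\Lambda\succeq0).\tag{6}$$

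(a) The objective is continuous, strictly convex and coercive on the nonnegative cone of $L^2(ds\otimes\nu)$. It therefore has a unique minimizer $h$. Define $\Lambda$ from its path $J$ by the second formula in (3), and put $h'_s(z)=z^\top\Lambda_sz\ge0$. By Fubini's theorem, the gradient at $h$ is $2(h-h')$. Optimality gives $\langle h-h',h'-h\rangle\ge0$, so $h=h'$.

(b) The substitution $h_s\mapsto n^{-1/3}h_{s/n}$ gives the scaling in $n$, and $V$ is nonincreasing in $a$. Clearly $\Gamma\ge V_\theta(1,1)>0$. The choice $h_s=s^{-1/3}$ gives $J_s\succeq\frac34s^{2/3}H$, so $\Gamma\le4(d-1)+3\nu(\theta^\perp)$.

Replacing $(\nu,h,a)$ by $(\alpha\nu,\alpha^{-1/3}h,\alpha^{2/3}a)$ multiplies the cost by $\alpha^{1/3}$. Homogeneity follows because $\nu_{\alpha\theta}=\nu_\theta/\alpha$.

For continuity, let $\theta'\to\theta$ and identify their orthogonal complements by rotations tending to the identity. By (6), both $H$ and $\mathcal M(\Lambda)$ change by factors $1+o(1)$ in the semidefinite order, uniformly in $\Lambda\succeq0$. So does $Q(\Lambda)=\operatorname{tr}(\Lambda\mathcal M(\Lambda))$. Using the optimal $\Lambda$ of each problem in the other shows that $V_{\theta'}(1,a)/V_\theta(1,a)\to1$ uniformly in $a$.

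(c) The bounds on $J$ follow from (3) and (6). They imply $-\ddot N_s\le CN_s^{-2}$. Multiply by $\dot N_s\ge0$ and integrate from $s$ to $n$, where $\dot N_n=0$. This gives $\dot N_s^2\le C/N_s$. ∎

Now consider one user with a known prior $G$, and let $\pi$ be the posterior over labels. Let $\mathrm{BC}_{jl}(w)=\sum_y\sqrt{\mathbb P_j(y\mid w)\mathbb P_l(y\mid w)}$ be the Bhattacharyya coefficient of the feedback under labels $j$ and $l$. By Bayes' rule, the next posterior $\pi'$ satisfies

$$\mathbb E\Big[\sqrt{\pi_j'\pi_l'}\ \Big|\ \pi,w\Big]=\sqrt{\pi_j\pi_l}\;\mathrm{BC}_{jl}(w).\tag{7}$$

The number $-\log\mathrm{BC}_{jl}(w)$ is the midpoint Jensen gap of $s\mapsto\log(1+e^s)$ at the two logits. Thus, for some $s$ between the logits,

$$-\log\mathrm{BC}_{jl}(w)=\tfrac18\mu'(s)\,\langle\theta^j-\theta^l,w\rangle^2.\tag{8}$$

**Lemma A.3 (One label).**

*(a) For $l\ne j$ and $0<b\le1$, the tie rule $(\theta^j,b)$ has $\mathbb E\,\mathrm{BC}_{jl}\le1-cb$. Its expected regret under label $j$ is at most $Cb^2$.*

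*(b) If a policy has expected regret $R$ over $k$ rounds, then afterwards $\mathbb E(1-\max_j\pi_j)\le CR/k$.*

*(c) We have $0<\mathcal L(G)<\infty$.*

*Proof.* (a) By (8), $1-\mathrm{BC}_{jl}(w)\ge c\langle\theta^j-\theta^l,w\rangle^2$. By Lemma A.1(b), the square has mean $2b\int\langle\theta^l,z\rangle^2d\nu_{\theta^j}+o(b)$. The integral is positive because the vectors are not parallel. Monotonicity in $b$ extends the bound to all $b\le1$. The regret is at most $b\,\mathbb P(g\le b)$.

(b) The measure $\nu_{\theta^j}$ gives positive mass to $\{\langle\theta^l,z\rangle<0\}$. By Lemma A.1(b), labels $j$ and $l$ therefore have different best items with positive probability. Hence the sum of the expected regrets under these two labels is at least $c$ for every rule.

Apply this to the two most probable labels. Each round has conditional regret at least $c(1-\max_j\pi_j)$. The mean of this quantity is nonincreasing in time because $\pi$ is a martingale. This proves (b), and also $\mathcal L_1(G)>0$.

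(c) Put $\Psi=m^{-2}\sum_{j<l}\sqrt{\pi_j\pi_l}$. In each round, use the tie rule $(\theta^j,\Psi)$ for the most probable label $j$. Since $\pi_j\ge1/m$, the quantities $\Psi$, $\sqrt{1-\pi_j}$ and $\sum_{l\ne j}\sqrt{\pi_j\pi_l}$ are within constant factors of each other. The conditional regret is thus at most $C\Psi^2$. By (7) and (a), $\Psi$ decreases in conditional mean by at least $c\Psi^2$. Summing over rounds bounds the regret uniformly in the horizon. ∎

## B Proof of Theorem 4.1

### B.1 Upper Bound

We analyze the three stages of NTD in turn. All estimates are uniform over admissible partitions. Put $G_T=\sum_j(|C_j|/u)\delta_{\theta^j}$, so that $G_T\to G$.

**Lemma B.1.** *For large $T$, with probability at least $1-T^{-2}$, the measure $\hat G$ has $m$ atoms and, after relabeling,*

$$|\hat\theta^j-\theta^j|+\big|\hat p_j-|C_j|/u\big|\le CT^{-1/32}\quad\text{for all }j.$$

*Proof.* The pairs $(w_t,y_t)$ for $t\le n_0$ are i.i.d. with regression function $f_{G_T}$. The candidate functions have a sup-norm $1/n_0$-cover of size $\exp(O(\log^2T))$. By Hoeffding's inequality, with the stated probability all empirical squared losses are within $n_0^{-1/3}$ of their means. If $\hat G$ has $\hat k$ atoms, comparison with $G_T$ gives

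$$\|f_{\hat G}-f_{G_T}\|_{L^2}^2+\hat k\,n_0^{-1/4}\le m\,n_0^{-1/4}+2n_0^{-1/3}.$$

Thus $\hat k\le m$ and $\|f_{\hat G}-f_{G_T}\|_{L^2}\le CT^{-1/32}$.

We next prove a linear independence statement. Let $\phi_j$ be finitely many nonzero vectors with $\phi_j\ne\pm\phi_l$ for $j\ne l$. Suppose that almost surely

$$\sum_j\Big[\alpha_j\tanh\tfrac{\langle\phi_j,w\rangle}2+\langle b_j,w\rangle\operatorname{sech}^2\tfrac{\langle\phi_j,w\rangle}2\Big]=0 .$$

By Assumption 2.2 and analyticity, this holds for all $w$. Choose $v$ so that the numbers $|\langle\phi_j,v\rangle|$ are distinct and nonzero, and $\langle b_j,v\rangle\ne0$ whenever $b_j\ne0$. Put $w=sv$ and continue to complex $s$. Among the terms with $(\alpha_j,b_j)\ne0$, the one with largest $|\langle\phi_j,v\rangle|$ has a pole at $s=\mathrm i\pi/\langle\phi_j,v\rangle$, where all the others are regular. This is impossible, so all coefficients vanish.

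Recall that $\mu(s)=\frac12+\frac12\tanh(s/2)$. If a finite mixture $G'$ has $f_{G'}=f_G$, independence gives $G'\{\theta^j\}-G'\{-\theta^j\}=p_j$ for every $j$. As $\sum_jp_j=1$, this forces $G'=G$. Compactness now gives $\hat G\to G$, so $\hat G$ has $m$ atoms, one near each $\theta^j$.

Independence also shows that the smooth map $(p,\Theta)\mapsto f_G-\frac12\in L^2$ has an injective derivative at the true parameters. It is therefore bi-Lipschitz nearby, which gives the rate. ∎

We condition on such a $\hat G$ for the rest of this subsection.

**Lemma B.2.** *The labeling stage has total expected regret at most $u(\mathcal L(G)+o(1))$. For large $T$, it assigns some wrong label with probability at most $T^{-2}$.*

*Proof.* Fix any single-user policy lasting at most $3n_1$ visits. Under $G$, $G_T$ and $\hat G$, the joint laws of the label and the transcript have likelihood ratios $1+o(1)$, uniformly, because $n_1T^{-1/32}\to0$. The regret of a given transcript changes by $o(1)$. Hence $\mathcal L_{n_1}(\hat G)\le\mathcal L(G)+o(1)$, and it suffices to analyze a user drawn from $\hat G$.

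By Lemma A.3(b), the guess $j$ in step 1 is wrong with probability $O(1/n_1)$. For $n_2$ independent uses of a fixed rule, apply Markov's inequality to the square root of the likelihood ratio. A given false label is then at least as likely as the true one with probability at most $(\mathbb E\,\mathrm{BC})^{n_2}$.

By Lemma A.3(a), step 2 accepts a wrong guess or rejects a correct one with probability at most $m e^{-cn_2b}\le m\exp(-c\log^{5/4}T)$. Step 3 errs with probability at most $me^{-cn_2}$. Both bounds are smaller than any fixed power of $1/T$, so a union bound over users proves the second claim.

Step 3 is reached with probability $O(1/n_1)$. Steps 2 and 3 thus have expected regret $O(n_2b^2+n_2/n_1)=o(1)$. Summing over users is the same as multiplying the regret under $G_T$ by $u$. A user whose protocol is cut off by the horizon incurs less regret. ∎

**Lemma B.3.** *If all feedback is generated by $\theta=\theta^j$, then $n$ steps of the filter (4) have expected regret at most $(1+o(1))\Gamma(\theta)n^{1/3}$.*

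*Proof.* Here $\nu,H,\mathcal M,Q$ are evaluated at $\hat\theta^j$, and all $o(\cdot)$ terms are uniform in $t$. Choose $\alpha=1+O(T^{-1/32})$ so that $\alpha\theta-\hat\theta^j\perp\hat\theta^j$. Put $e_t=\vartheta_t-\alpha\theta$. Then $Pe_t=e_t$ and $a|e_0|=o(1)$.

Let $\lambda_t=\operatorname{tr}\bar\Lambda_t=N_{t+1}-N_t$. By Lemma A.2(c), $\lambda_t\le CN_t^{-1/2}=o(1)$. Let $\tau$ be the first $t$ with $|e_t|>1/\log T$, and let $\mathbb E_t$ denote expectation given the past.

*Step 1: one update.* Let $t<\tau$. We have $\alpha\langle\theta,z\rangle=g-\langle e_t,z\rangle$, and $g\le4\lambda_t$ when $D_t=1$. On that event,

$$\mu(\langle\theta,z\rangle)-\mu(g)=-\tfrac14\langle e_t,z\rangle+o(|e_t|+\lambda_t),\qquad (y_t-\mu(g))^2=\tfrac14+o(1).$$

Lemma A.1, with $b=\lambda_t$, gives $\mathbb E_tD_t\le C\lambda_t$ and

$$\mathbb E_t[D_tPzz^\top P]=2\mathcal M(\bar\Lambda_t)+o(\lambda_t)=4(J_{t+1}-J_t)+o(\lambda_t).$$

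Therefore $U_t=-(J_{t+1}-J_t)e_t+\xi_t+\delta_t$, where $\xi_t=U_t-\mathbb E_tU_t$ is bounded and

$$|\delta_t|\le o(1)\,\lambda_t(|e_t|+\lambda_t),\qquad \mathbb E_t\xi_t\xi_t^\top\preceq J_{t+1}-J_t+o(\lambda_t)I.\tag{9}$$

The update (4) becomes $J_{t+1}e_{t+1}=J_te_t+\xi_t+\delta_t$.

*Step 2: accumulated error.* Set $\xi_t=\delta_t=0$ for $t\ge\tau$, and put

$$X_t=\sum_{s<t}\xi_s,\qquad Y_t=ae_0+X_t+\sum_{s<t}\delta_s .$$

Then $Y_t=J_te_t$ for $t\le\tau$, and $|\delta_s|\le o(1)\lambda_s(|Y_s|/N_s+N_s^{-1/2})$ for all $s$.

Let $\|\cdot\|$ be either the Euclidean norm on a fixed sample path or the $L^2$ norm. Suppose that $\|X_s\|\le\beta\sqrt{N_s}$ for all $s$, with $\beta\ge1$. Induction on $t$, with hypothesis $\|Y_s\|\le2\beta\sqrt{N_s}$, gives

$$\|Y_t-X_t\|\le a|e_0|+o(\beta)\sum_{s<t}\lambda_sN_s^{-1/2}=o(\beta\sqrt{N_t}).\tag{10}$$

The last sum is at most $3\sqrt{N_t}$ because $N_{s+1}\le2N_s$.

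Freedman's inequality (1975) states that a scalar martingale with increments bounded by $B$ and predictable variance at most $v$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2Bx/3))$. Apply it to each coordinate of $X_t$, with $v=CN_t$ and $N_t\ge\log^6T$. With probability at least $1-T^{-2}$, we get $|X_t|\le\sqrt{N_t}\log T$ for all $t\le n$. By (10), it follows that $|e_t|\le C\log^{-2}T$ for $t\le\min(\tau,n)$. Hence $\mathbb P(\tau\le n)\le T^{-2}$.

By (9), $\mathbb EX_tX_t^\top\preceq J_t+o(N_t)I$. Using (10) in $L^2$ with $\beta=C$ gives the same bound for $Y_t$. Thus

$$\mathbb E[e_te_t^\top\mathbf 1\{t<\tau\}]\preceq J_t^{-1}+o(1/N_t)I.\tag{11}$$

*Step 3: regret.* Showing the runner-up adds $\langle\theta,z\rangle$ to the regret of showing the top item twice. For $t<\tau$, Lemma A.1(b,c) gives

$$\alpha\,\mathbb E_tr_t=\ell(\alpha\theta,\vartheta_t)+\mathbb E_t[D_t(g-\langle e_t,z\rangle)]=e_t^\top He_t+Q(\bar\Lambda_t)+o(|e_t|^2+\lambda_t^2).$$

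The leading term linear in $e_t$ vanishes because $\nu$ is symmetric. Use (11) and $\lambda_t^2\le C/N_t\le C\operatorname{tr}(HJ_t^{-1})$. The total regret is at most

$$(1+o(1))\sum_{t<n}\big[\operatorname{tr}(HJ_t^{-1})+Q(\bar\Lambda_t)\big]+O(1).$$

Since $J$ is increasing and $Q$ is convex, the sum is at most $V_{\hat\theta^j}(n,a)+C/a$. Lemma A.2(b) finishes the proof. ∎

**Proof of Theorem 4.1(a).** The first stage costs $O(T^{1/4})$. Give each filter its own independent stream of items and feedback noise. By Lemma B.2 and Hoeffding's inequality, with probability $1-O(T^{-2})$ all assigned labels are correct and no cluster has more visits than its horizon $n$. On this event, each filter's actual run is an initial segment of the run in Lemma B.3. The failure events cost $o(1)$. Add the bounds of Lemmas B.2 and B.3, and use $n/T\to p_j$. ∎

### B.2 Lower Bound

Draw the labels independently from $p$, conditioned on admissibility. Fix an integer $k\ge1$. Call a round *early* if it is among its user's first $k$ visits, and *late* otherwise. Let $R_T^{\rm e}(\Theta)$ and $R_T^{\rm l}(\Theta)$ be the corresponding expected regrets, so that $R_T\ge R_T^{\rm e}+R_T^{\rm l}$. Put $\Gamma^*(\Theta)=\sum_jp_j^{1/3}\Gamma(\theta^j)$.

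**Lemma B.4.** *For every $\Theta$, we have $R_T^{\rm e}(\Theta)\ge u(\mathcal L_k(G)-o(1))$.*

*Proof.* Independent labels are admissible with probability tending to one, and the early regret is at most $4Suk$. Removing the conditioning thus changes its mean by $o(u)$.

Now condition on the arrival sequence and on the labels, items and noise of all users other than $i$. The algorithm becomes a policy for user $i$, whose label has distribution $p$. Its early regret is at least $\mathcal L_k(G)$ if $i$ has at least $k$ visits. This happens with probability tending to one, since $T/u\to\infty$. ∎

For $\Theta_0$ with nonzero components and $M\ge1$, let $\Pi_T$ be the law of $\Theta_0+MT^{-1/3}\zeta$. The $md$ coordinates of $\zeta$ are independent, with density $\cos^2(\pi s/2)$ on $[-1,1]$. This prior has Fisher information $\pi^2M^{-2}T^{2/3}I$.

**Lemma B.5.** *Along any sequence of horizons with $u\le\sqrt T$, every algorithm, even one that knows the labels and $\Theta_0$, satisfies*

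$$\liminf_T\,T^{-1/3}\int R_T^{\rm l}\,d\Pi_T\ \ge\ \sum_jp_j^{1/3}V_{\theta_0^j}\big(1,\,11M^{-2}p_j^{-2/3}\big).$$

*The right side tends to $\Gamma^*(\Theta_0)$ as $M\to\infty$.*

*Proof.* Condition on the labels and arrivals. With probability tending to one, cluster $j$ has at least $n$ late rounds, for a deterministic $n=(p_j-o(1))T$. Number the first $n$ of them $t=0,\dots,n-1$.

Write $\theta=\theta^j$, and let $\bar\theta_t$ be its posterior mean given all data before that round. Let $P$ project onto $(\theta_0^j)^\perp$, and put $B_t=\mathbb E[Pw_tw_t^\top P]$. Take the optimal $J,\Lambda$ at $\theta_0^j$ with horizon $n$ and $a=10M^{-2}T^{2/3}$.

Let $\mathsf S$ be the gradient in $\theta$ of the log joint density of $\Theta$ and those data. Integration by parts gives $\mathbb E[(\bar\theta_t-\theta)\mathsf S^\top]=I$. The prior score and the scores of the individual duels are orthogonal. Each duel in cluster $j$ contributes at most $\frac14\mathbb Eww^\top$ to $\mathbb E\mathsf S\mathsf S^\top$, and the other duels contribute nothing. The early rounds contribute at most $ukI=o(T^{2/3})I$ in total. Projecting and applying the matrix Cauchy–Schwarz inequality gives, for large $T$ and $s\in[t,t+1)$,

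$$\mathbb E\big[P(\theta-\bar\theta_t)(\theta-\bar\theta_t)^\top P\big]\succeq\tilde J_s^{-1},\qquad \tilde J_s=aI+\frac14\int_0^sB_{\lfloor r\rfloor}\,dr .$$

Both $|\theta-\bar\theta_t|$ and $\|\Lambda_s\|$ are $O_M(T^{-1/3})$, the latter by Lemma A.2(c). Identity (5) and Lemma A.1(c,d) now give, uniformly in $s$,

$$\mathbb Er_t\ge\operatorname{tr}(H\tilde J_s^{-1})+\operatorname{tr}(\Lambda_sB_t)-Q(\Lambda_s)-o(T^{-2/3}).\tag{12}$$

The function $J\mapsto\operatorname{tr}(HJ^{-1})$ is convex, and its gradient at $J_s$ is $-J_s^{-1}HJ_s^{-1}=4\dot\Lambda_s$. Since $\Lambda_n=0$ and $\tilde J_0=J_0$, integration by parts yields

$$\begin{aligned}\int_0^n\operatorname{tr}(H\tilde J_s^{-1})\,ds&\ge\int_0^n\big[\operatorname{tr}(HJ_s^{-1})+4\operatorname{tr}(\dot\Lambda_s(\tilde J_s-J_s))\big]ds\\&=\int_0^n\big[\operatorname{tr}(HJ_s^{-1})-\operatorname{tr}(\Lambda_sB_{\lfloor s\rfloor})+2Q(\Lambda_s)\big]ds .\end{aligned}$$

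Integrate (12) and substitute this bound. The terms containing $B$ cancel, leaving $V_{\theta_0^j}(n,a)-o(T^{1/3})$. Apply the scaling in Lemma A.2(b) and sum over $j$. ∎

**Lemma B.6.** *Along any sequence of horizons with $u\le\sqrt T$, every algorithm satisfies $\limsup_TT^{-1/3}R_T^{\rm l}(\Theta)\ge\Gamma^*(\Theta)$ for almost every $\Theta$.*

*Proof.* Suppose not. Then there are $c_0$, $T_0$ and a set $A$ of positive measure on which $\Gamma^*>c_0$ and $R_T^{\rm l}\le c_0T^{1/3}$ for all horizons $T\ge T_0$ in the sequence. Let $\Theta_0\in A$ be a Lebesgue density point. For fixed $M$, we have $\Pi_T(A^c)\to0$.

The regret on $A^c$ could be large, so we modify the algorithm using the labels. Run it until its cumulative late regret, computed under $\Theta_0$, exceeds $BT^{1/3}$. From then on, show the $\Theta_0$-best item twice.

Put $\delta=M\sqrt d\,T^{-1/3}$. For $\Theta$ in the support of $\Pi_T$, the suboptimality of each item differs by at most $2\delta$ from its value under $\Theta_0$. With $g$ computed under $\Theta_0$ and $Z_t=4\delta\,\mathbf 1\{g\le4\delta\}$, it follows that

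$$r_t(\Theta)\le2r_t(\Theta_0)+Z_t,\qquad r_t(\Theta_0)\le2r_t(\Theta)+Z_t .$$

The mean of $Z_t$ given the past is at most $C_MT^{-2/3}$.

The modified algorithm thus has late regret at most $(2B+C_M)T^{1/3}+O(1)$ throughout the support. For $\Theta\in A$, Markov's inequality bounds the probability of switching by $(2c_0+C_M)/B$. Its late regret there is at most $[c_0+C_M(2c_0+C_M)/B]T^{1/3}$. Average over $\Pi_T$, and let $T$, then $B$, then $M$ tend to infinity. Lemma B.5 gives $\Gamma^*(\Theta_0)\le c_0$, a contradiction. ∎

**Proof of Theorem 4.1(b).** If $u>\sqrt T$ for all large $T$, then $R_T^\star\sim u\mathcal L(G)$ and we use Lemma B.4 alone. Otherwise, add Lemmas B.4 and B.6 along the horizons with $u\le\sqrt T$. In both cases,

$$\limsup_TR_T(\Theta)/R_T^\star(\Theta)\ge\mathcal L_k(G)/\mathcal L(G)$$

outside a null set. Take the union of these null sets over $k$, and let $k\to\infty$. ∎

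## C Proof of Proposition 4.2

(a) The minimizer of (2) is unique, so it is invariant under the orthogonal group of $\theta^\perp$. Hence $J_s=x_sI$ and $\Lambda_s$ is scalar. Put $A=\eta_2$ and $B=4(d-1)^2/\eta_4$. For $n=1$ the cost is $\int_0^1(A/x+B\dot x^2)\,ds$, and (3) becomes

$$2B\ddot x=-A/x^2,\qquad x_0=a,\qquad\dot x_1=0 .$$

This is radial motion under an inverse-square force. Conservation of energy gives $B\dot x^2=A(1/x-1/x_1)$. Substitute $x=x_1\sin^2\phi$, with $x_1\sin^2\phi_0=a$. Then

$$1=2x_1^{3/2}\sqrt{B/A}\int_{\phi_0}^{\pi/2}\sin^2\phi\,d\phi,\qquad V_\theta(1,a)=2\sqrt{ABx_1}\int_{\phi_0}^{\pi/2}(1+\cos^2\phi)\,d\phi .$$

The first identity keeps $x_1$ away from zero, so $\phi_0\to0$ as $a\downarrow0$. The integrals tend to $\pi/4$ and $3\pi/4$. Eliminating $x_1$ gives $\Gamma(\theta)=3(\pi A/2)^{2/3}B^{1/3}$, which is the stated formula.

(b) Let $\psi=\sqrt{\pi_1\pi_2}$ for the current posterior, and let $\bar\theta$ be the posterior mean. Fix $c_0>0$, and put $W=c_0\psi/\gamma$ and $\Lambda=c_0\gamma\psi\,vv^\top/32$.

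By Lemma A.1(c), the first term of (5) is $(\beta_2+o(1))\gamma^2\psi^2$. By (7), (8) and $\mu'\le1/4$, a duel with difference $w$ lowers $W$ in mean by at most $w^\top\Lambda w$. For the tie rule $(\bar\theta,z^\top\Lambda z)$ both logits tend to zero, so the decrease is $(1+o(1))w^\top\Lambda w$. Let $W'$ be the next value of $W$. Lemma A.1(d) gives, uniformly in the posterior,

$$\inf_{\text{rules}}\mathbb E[r+W'-W]=\gamma^2\psi^2\Big(\beta_2-\frac{c_0^2\beta_4}{1024}+o(1)\Big).$$

Put $c_1=32\sqrt{\beta_2/\beta_4}$. If $c_0>c_1$ and $\gamma$ is small, the tie rule makes this drift nonpositive. Summing gives $\mathcal L_k\le c_0\sqrt{p_1p_2}/\gamma$ for every $k$.

If $c_0<c_1$ and $\gamma$ is small, the drift is nonnegative for every rule. An optimal $k$-round policy then satisfies $\mathcal L_k\ge c_0(\sqrt{p_1p_2}-\mathbb E\psi_k)/\gamma$. For fixed $\gamma$, Lemma A.3(b,c) shows that $\mathbb E\psi_k\to0$ as $k\to\infty$. Let $c_0\to c_1$ from both sides. ∎

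## D Proof of Theorem 4.3

Constants in this appendix are absolute. Let $\omega_K$ be the expected maximum of $K$ standard normals, so that $1/2\le\omega_K\le\sqrt{2\log K}$. Every rule has expected one-round regret at most $4\omega_K$.

### D.1 Upper Bound

**Lemma D.1.** *Let $W\in\mathcal W$ and $Y=W+B+Z$. Suppose that $B$ is deterministic and that $\mathbb Ee^{\langle Z,X\rangle}\le e^{\sigma^2\|X\|_F^2/2}$ for every matrix $X$. Put $\varsigma=C_1\sigma^2\log(uT)$ for a large absolute constant $C_1$. With probability at least $1-T^{-2}$, a nearest point $\hat W\in\mathcal W$ to $Y$ satisfies*

$$\|\hat W-W\|_F^2\le16\|B\|_F^2+\varsigma\,\big(md+u\,\mathbf 1\{\gamma^2<\varsigma\}\big).$$

*Proof.* Put $\Delta=\hat W-W$. Optimality gives $\|\Delta\|_F^2\le2\langle B+Z,\Delta\rangle$.

Call a labeling $[u]\to[m]$ *$k$-close* if it can be made constant on each true cluster by changing at most $k$ labels. There are at most $m^m(um)^k$ such labelings. To each labeling associate the span of the matrices that are constant on its blocks and those that are constant on the true clusters. This space has dimension at most $2md$.

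For the projection $P_E$ onto a fixed space $E$, a $1/2$-net of its unit sphere gives $\|P_EZ\|_F^2\le C\sigma^2(\dim E+x)$ with probability at least $1-e^{-x}$. By a union bound, with the stated probability,

$$\|P_EZ\|_F^2\le C\sigma^2(md+k)\log(uT)$$

for all $k\le u$ and the spaces of all $k$-close labelings. The matrix $\Delta$ lies in the space associated with the labeling by distinct rows of $\hat W$. If that labeling is $k$-close, we obtain

$$\|\Delta\|_F^2\le8\|B\|_F^2+\tfrac18\varsigma\,(md+k).$$

We may always take $k=u$. For the separated case, assign to each true vector a nearest row of $\hat W$. If user $i$ receives a different row, then both rows are within $|\Delta_i|$ of $\theta_i$, so $\gamma\le2|\Delta_i|$. We may therefore take $k\le4\|\Delta\|_F^2/\gamma^2$. When $\gamma^2\ge\varsigma$, the resulting term is at most $\frac12\|\Delta\|_F^2$ and can be absorbed. ∎

**Lemma D.2.** *Let $\varepsilon_k^2=u^{-1}\sum_i|v_i-\theta_i|^2$ at the start of epoch $k$. Given the past, with probability $1-O(T^{-2})$,*

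$$\varepsilon_{k+1}^2\le\varepsilon_k^2/8+Ch_k^2 .$$

*The conditional expected regret of the epoch is at most $C\omega_K(uL+t_k\varepsilon_k^2+t_kh_k^2)$.*

*Proof.* The definitions give $h_k\le1/10$ and $t_kh_k\ge uL$. Hence $q_k\ge t_kh_k/(64u)\ge L/64$. Give each user an independent infinite stream of item lists and feedback noise, and define $Y_i$ from that stream.

*Enough duels occur.* The second largest of $K$ standard normals is nonnegative with probability at least $1/4$. Given its value, the largest is a normal variable conditioned to exceed it. The normal hazard rate on $[0,\infty)$ is at least $\sqrt{2/\pi}$, so $\mathbb P(g\le h)\ge h/8$ for $h\le1$. By Chernoff bounds, with probability $1-O(ue^{-cL})$ every user has at least $t_k/(2u)$ visits after testing and completes $q_k$ duels.

*The tests are accurate.* For a random duel, $w\sim N(0,2I)$ and $\mathbb E[2y-1\mid w]=\tanh(\langle\theta_i,w\rangle/2)$. Gaussian integration by parts gives $c_*\mathbb E[(2y-1)w]=\theta_i$. Put $e_i=v_i-\theta_i$ and $\alpha_i=\langle v_i,\theta_i\rangle=1-|e_i|^2/2$. With probability $1-O(ue^{-cL})$, every test statistic is within $1/600$ of $\alpha_i$. Condition on such test results. Unflagged users then have $|e_i|\le1/10$, and flagged users have $|e_i|^2\ge1/300$.

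*The update contracts.* For a flagged user, $Y_i$ is unbiased. For an unflagged user, let $P_i$ project onto $v_i^\perp$. The vector $z^\perp=z-gv_i$ has law $N(0,2P_i)$ and is independent of $g$. Integration by parts gives

$$\mathbb EY_i-\theta_i=(1-\alpha_i)v_i-P_i\theta_i\;\mathbb E\Big[\tanh^2\tfrac{\alpha_ig+\langle\theta_i,z^\perp\rangle}2\ \Big|\ g\le h_k\Big].$$

Its norm is at most $|e_i|^2/2+|e_i|(h_k^2+2|e_i|^2)/4\le|e_i|/16$.

Each summand in $Y_i$ is a bounded multiple of a Gaussian vector. The rows $Y_i-\mathbb EY_i$ are thus independent and sub-Gaussian with $\sigma^2=C/q_k$. For large $C_0$, the quantity in Lemma D.1 satisfies $\varsigma\le uL/(t_kh_k)$.

If $h_k\ge uL/(\gamma^2t_k)$, then $\gamma^2\ge\varsigma$ and the indicator in that lemma vanishes. Otherwise $h_k^3\ge uL/t_k$. In both cases $h_k^3\ge mdL/t_k$, so the noise term is at most $2uh_k^2$. The recursion follows.

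*Regret.* Testing costs at most $2\omega_KuL$. Showing the $v_i$-best item twice costs $2\omega_K(1-\alpha_i)=\omega_K|e_i|^2$ in expectation. Each near-tie duel adds $\alpha_ig\le h_k$ in conditional expectation, for a total of at most $uq_kh_k\le t_kh_k^2$. Each visit of a flagged user costs $2\omega_K\le600\omega_K|e_i|^2$. Inaccurate tests add at most $O(\omega_K/T)$ within the horizon. ∎

**Proof of Theorem 4.3(a).** We have $h_{k+1}\ge h_k/2$, $h_1\ge1/8000$ and $\varepsilon_1\le2$. Lemma D.2 therefore gives $\varepsilon_k\le Ch_k$ in all epochs, outside an event of probability $O(T^{-2}\log(2T))$.

If $T<t_1$, the trivial bound $4\omega_KT$ is already $\tilde O(\mathfrak R)$. Otherwise there are $O(\log T)$ epochs, each with $t_k\le2T$, and

$$t_kh_k^2\le2(mdL)^{2/3}t_k^{1/3}+2\min\Big\{(uL)^{2/3}t_k^{1/3},\ \frac{(uL)^2}{\gamma^4t_k}\Big\}.$$

The geometric mean of the last two quantities with weights $3/4$ and $1/4$ is $uL/\gamma$, so their minimum is also at most $uL/\gamma$. Finally, $uL\le\min\{uL/\gamma,(uL)^{2/3}T^{1/3}\}$. Sum over the epochs and combine with the trivial bound. ∎

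**Proof of Theorem 4.3(c).** Take $\gamma=0$ and replace $md$ by $m(u+d)$ in the schedule. Replace the projection by the best rank-$m$ approximation $\tilde W$ of $Y$, followed by normalization of the rows.

Since $\tilde W-W$ has rank at most $2m$, optimality gives $\|\tilde W-W\|_F\le2\|B\|_F+2\sqrt{2m}\,\|Z\|_{\rm op}$. A net argument gives $\|Z\|_{\rm op}^2\le C\sigma^2(u+d+\log T)$ with probability at least $1-T^{-2}$. Normalization at most doubles the error. The squared error is thus at most $32\|B\|_F^2+C\sigma^2m(u+d)L$. The recursion of Lemma D.2 still holds, and the rest of the proof is unchanged. ∎

### D.2 Lower Bound

**Lemma D.3.** *There is a number $A_K\ge1$, bounded by a polynomial in $\log K$, with the following property. For all unit vectors $\theta,v$ and every rule for choosing a pair, the regret $r$ under $\theta$ satisfies $\mathbb E\langle v,w\rangle^2\le A_K\sqrt{\mathbb Er}$.*

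*Proof.* Let $v'$ be the component of $v$ orthogonal to $\theta$. Let $X$ and $X'$ be the ranges of $\langle\theta,x\rangle$ and $\langle v',x\rangle$ over the $K$ items. Their third and fourth moments are polylogarithmic in $K$. Since $|\langle\theta,w\rangle|\le\min(r,X)$, we have $\mathbb E\langle\theta,w\rangle^2\le\sqrt{\mathbb Er\,\mathbb EX^3}$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By integration by parts, the density of the true top gap at $g$ is

$$K(K-1)\int\phi(s+g)\phi(s)\Phi(s)^{K-2}ds=K\int s\,\phi(s)\Phi(s-g)^{K-1}ds\le\omega_K+1 .$$

This gap is independent of $X'$, and $r\ge g$ whenever $w\ne0$. For every $\lambda>0$, therefore,

$$\lambda\,\mathbb E\langle v',w\rangle^2\le\mathbb Er+\mathbb E(\lambda X'^2-g)_+\le\mathbb Er+\tfrac12(\omega_K+1)\lambda^2\,\mathbb EX'^4 .$$

Optimize over $\lambda$, and use $\langle v,w\rangle^2\le2\langle\theta,w\rangle^2+2\langle v',w\rangle^2$. ∎

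**Lemma D.4.** *Split the users into $D_1$ groups, each of size at least $u/(2D_1)$. For group $j$, fix orthonormal vectors $c_j,v_{j1},\dots,v_{jD_2}$. For $0<\epsilon\le1$ and signs $\sigma_{jl}$, give that group the vector*

$$\sqrt{1-\epsilon^2}\,c_j+\epsilon D_2^{-1/2}\sum_l\sigma_{jl}v_{jl}.$$

*With $D=D_1D_2$, every algorithm has regret at least $cA_K^{-2}\min\{T\epsilon^2,D/\epsilon\}$ for some choice of signs.*

*Proof.* Put $n=\min\{T,\lfloor D/\epsilon^3\rfloor\}$. Let $R$ be the largest regret over the first $n$ rounds among all choices of signs. Two Bernoulli laws whose logits differ by $x$ have Kullback–Leibler divergence at most $x^2/8$. Flipping $\sigma_{jl}$ changes the logit by $2\epsilon D_2^{-1/2}|\langle v_{jl},w\rangle|$, and only in rounds of group $j$.

Write $\mathbb P_\sigma$ for the law of the first $n$ rounds, and $\sigma^{jl}$ for the signs after this flip. The chain rule, Lemma D.3 and Jensen's inequality give

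$$\sum_{j,l}\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^{jl}})\le\tfrac12\epsilon^2A_K\sqrt{nR}.$$

If the right side exceeds $D/2$, then $R\ge D^2/(A_K^2\epsilon^4n)\ge D/(A_K^2\epsilon)$, as required. Otherwise, Pinsker's inequality bounds the total variation distance between these laws by $1/2$, on average over $\sigma,j,l$.

In this second case, let $\tilde\theta_i=\omega_K^{-1}\mathbb E[x_{t,1}\mid\text{past},\,i_t=i]$. This is a function of the past alone, and $|\tilde\theta_i|\le1$. The conditional regret of the first item is

$$\omega_K(1-\langle\theta_i,\tilde\theta_i\rangle)\ge\tfrac12\omega_K|\theta_i-\tilde\theta_i|^2 .$$

For $i$ in group $j$, estimate $\sigma_{jl}$ by the sign of $\langle v_{jl},\tilde\theta_i\rangle$. Each error contributes at least $\epsilon^2/D_2$ to the squared distance. For uniform signs, the error probability is at least half of one minus the average total variation distance for that coordinate. The group sizes then give $u^{-1}\sum_i\mathbb E|\theta_i-\tilde\theta_i|^2\ge\epsilon^2/8$ in each of the $n$ rounds. Thus $R\ge n\epsilon^2/32$. ∎

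**Proof of Theorem 4.3(b).** We apply Lemma D.4 twice.

First take $D_1=m$ and $D_2=d-1$, with the $c_j$ at mutual distance at least one. Let $\epsilon=\min\{1/6,(D/T)^{1/3}\}$. Each preference vector is within $\sqrt2\epsilon$ of its $c_j$, so the clusters are $1/2$-separated and all instances lie in $\mathcal W$. The regret is at least $cA_K^{-2}\min\{T,(md)^{2/3}T^{1/3}\}$.

Next take $D_1=u$ and $D_2=1$, with the same two orthonormal vectors for all users. Let $\epsilon=\min\{1,\max\{\gamma,(u/T)^{1/3}\}\}$. At most two preference vectors occur, and their distance is $2\epsilon\ge\gamma$. The regret is at least $cA_K^{-2}\min\{T,u/\gamma,u^{2/3}T^{1/3}\}$.

The larger of these two bounds is at least $cA_K^{-2}\mathfrak R$. ∎
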